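\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal control of bilinear systems with endpoint constraint:\\ a short proof under a compactness assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a quadratic optimal control problem for a bilinear system in a Hilbert space, with bounded bilinear term and prescribed final state. Suppose that the semigroup is compact, or that the bilinear term is compact in the control. A theorem of Yahyaoui, Lafhim and Ouzahra then states that, for an attainable target, an optimal control exists and the weak limit values of the penalized minimizers are optimal. Approximate attainability is enough when the control set is bounded. We give a short proof which treats both assumptions at once and shows that these limit values are strong ones. For commutative systems with an unrestricted scalar control, we derive their feedback law from a single variation. Their statement of this law needs a correction, and we give the exact condition under which it holds.

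\medskip
\noindent\textbf{Key words:} Bilinear systems, endpoint constraint, penalization, feedback law.
\end{abstract}

\section{Introduction and the problem statement}

Bilinear models describe processes in which the control acts on a coefficient of the equation (see \cite{BMS,Kh}). Once a state is known to be reachable, it is natural to look for the cheapest control that reaches it. For the general theory of such problems we refer to \cite{Fa,LY}. Commutative bilinear systems are studied in \cite{WP,GF} in finite dimension, and in \cite{ED} in infinite dimension with a free endpoint. Yahyaoui, Lafhim and Ouzahra \cite{YLO} treated the quadratic problem with a fixed endpoint in a Hilbert space by penalization. Our purpose is to simplify the proof of their result.

Let $X$ and $U$ be real Hilbert spaces and let $T>0$. The system is
\begin{equation}\label{sys}
\dot y(t)=Ay(t)+\cB(u(t),y(t)),\qquad y(0)=y_0\in X,
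\end{equation}
where
\begin{itemize}
\item $A$ generates a $C_0$-semigroup $S(t)$ on $X$,
\item $\cB:U\times X\to X$ is bilinear and bounded,
\item $u$ belongs to $L^2(0,T;U)$, whose norm is written $\|\cdot\|_2$, and $y_u$ is the associated mild solution.
\end{itemize}
In \cite{YLO} one of the following is assumed:
\begin{itemize}
\item[$(a)$] $\cB(\cdot,y):U\to X$ is compact for every $y\in X$;
\item[$(b)$] $S(t)$ is compact for every $t>0$.
\end{itemize}
We use only their common consequence
\begin{itemize}
\item[$(c)$] $S(t)\cB(\cdot,y):U\to X$ is compact for every $t>0$ and $y\in X$.
\end{itemize}
Fix $r>0$, a target $y_d\in X$ and a nonempty closed convex set $V\subset L^2(0,T;U)$, and put
\[
J(u)=\int_0^T\|y_u(t)\|^2dt+\frac r2\|u\|_2^2,\qquad U_{ad}=\{u\in V:\ y_u(T)=y_d\}.
\]
The constrained problem and, for $\epsilon>0$, the penalized problem are
\[
(P)\quad \min_{u\in U_{ad}}J(u),\qquad\qquad
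(P_\epsilon)\quad \min_{u\in V}J_\epsilon(u),\quad J_\epsilon(u)=\|y_u(T)-y_d\|^2+\epsilon J(u).
\]
The main result of \cite{YLO} (Theorems 4 and 5 there) solves $(P)$ by letting $\epsilon\to0$ in $(P_\epsilon)$. It is contained in Theorem \ref{main} below.

The difficulty is to pass to the limit in \eqref{sys} along weakly convergent controls. The usual method, due to Ball, Marsden and Slemrod \cite[Theorem 3.6 and Lemma 3.7]{BMS} for scalar controls, shows that a convolution term tends to zero \emph{uniformly in time} and then applies Gronwall's lemma. It is followed in \cite{YLO} and in the recent work \cite{ED}. In \cite{YLO} the two assumptions are treated separately. Case $(b)$ is referred to a compactness result for convolutions with values in $C([0,T];X)$ from \cite{LY}, and case $(a)$ has a gap (Remark \ref{gap}). Related compactness theorems, for finitely many scalar controls, have been obtained with Dyson series and partitions of unity \cite{BCC}, or with finite nets for fixed point iterates \cite{Di}.

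We keep the decomposition of \cite{BMS}, but estimate the state in $L^2(0,T;X)$. The convolution term then only has to vanish \emph{at each fixed time}. Pairing it with itself reduces this to dominated convergence, see \eqref{key}. No equicontinuity argument, compactness theorem for convolutions or distinction of cases is needed. The estimate \eqref{key} is an elementary Hilbert space form of the known principle that strong integrals of compact operators are compact \cite{Vo}. The final comparison of costs is the classical penalty argument, which goes back to Courant \cite{Co} and is also the one used in \cite{YLO}.

The feedback law \cite[Theorem 6]{YLO} is obtained there from the maximum principle, an adjoint equation, Yosida approximations and a limit in $\epsilon$. We replace these four steps by du Bois-Reymond's classical use of variations with zero mean. The adjoint formulas of \cite[Theorem 3]{YLO} are therefore not needed, and we do not reprove them.

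Section II contains the proofs, first for $(P_\epsilon)$, then for $(P)$, and last for the feedback law. Section III gives two applications and shows that the compactness assumption cannot be omitted.

\section{Characterisation of the optimal control}

\subsection{Preliminary}

The state $y_u$ is the unique solution in $C([0,T];X)$ of
\begin{equation}\label{mild}
y(t)=S(t)y_0+\int_0^tS(t-s)\cB(u(s),y(s))\,ds.
\end{equation}
It is given by the usual Picard iteration, since $\|u(\cdot)\|_U$ is integrable. A \emph{weak limit value} of a sequence is the limit of a weakly convergent subsequence. As $V$ is closed and convex, every bounded sequence in $V$ has weak limit values, and they lie in $V$.

\begin{df}
The target $y_d$ is \emph{exactly attainable} if it belongs to $\{y_u(T):u\in V\}$, and \emph{approximately attainable} if it belongs to the closure of this set.
\end{df}

\begin{lem}\label{cont}
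Assume $(c)$ and let $u_n\rightharpoonup u$ in $L^2(0,T;U)$. Then $y_{u_n}\to y_u$ in $L^2(0,T;X)$ and $y_{u_n}(T)\to y_u(T)$ in $X$. In particular, $J(u)\le\liminf J(u_n)$.
\end{lem}

\begin{proof}
Put $z_n=y_{u_n}-y_u$ and
\[
K(t,s)=S(t-s)\cB(\cdot,y_u(s)),\qquad g_n(t)=\int_0^tK(t,s)\big(u_n(s)-u(s)\big)\,ds .
\]
The quantities $\|K(t,s)\|$, $\|u_n\|_2$, and hence $\|g_n(t)\|$, are bounded independently of $n$ and of $0\le s\le t\le T$.

Fix $t$. The vector $g_n(t)$ is the image of $u_n-u$ under a fixed bounded linear map, so $g_n(t)\rightharpoonup0$. For each $s<t$ the adjoint $K(t,s)^*$ is compact by $(c)$, so $K(t,s)^*g_n(t)\to0$ in norm. By dominated convergence,\footnote{The last integrand in \eqref{key} is measurable: $\|K(t,s)^*x\|_U=\sup_{\|\xi\|_U\le1}\langle x,K(t,s)\xi\rangle$ is lower semicontinuous in $s$.}
\begin{equation}\label{key}
\begin{aligned}
\|g_n(t)\|^2&=\int_0^t\big\langle u_n(s)-u(s),K(t,s)^*g_n(t)\big\rangle_U\,ds\\
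&\le\|u_n-u\|_2\Big(\int_0^t\|K(t,s)^*g_n(t)\|_U^2\,ds\Big)^{1/2}\longrightarrow0 .
\end{aligned}
\end{equation}

By \eqref{mild}, we have $z_n(t)=g_n(t)+\int_0^tS(t-s)\cB(u_n(s),z_n(s))\,ds$. Set $E_n(t)=\int_0^t\|z_n(s)\|^2ds$. The Cauchy--Schwarz inequality gives, with $C\ge0$ independent of $n$ and $t$,
\begin{equation}\label{energy}
E_n'(t)=\|z_n(t)\|^2\le2\|g_n(t)\|^2+CE_n(t).
\end{equation}
Multiplying by $e^{-Ct}$ and integrating, we get $E_n(T)\le2e^{CT}\int_0^T\|g_n(t)\|^2dt$. This tends to $0$ by \eqref{key} and dominated convergence. Then \eqref{energy} at $t=T$ gives $z_n(T)\to0$. The last assertion follows because $\|\cdot\|_2$ is weakly lower semicontinuous.
\end{proof}

\begin{rem}\label{gap}
Under $(a)$, the proof of \cite[Lemma 2]{YLO} asserts that $\cB(u_n,y_u)\to\cB(u,y_u)$ strongly in $L^2(0,T;X)$. This fails for $X=U=\R$, $A=0$, $\cB(u,y)=uy$, $y_0=1$ and $u_n(t)=\sin nt$. Strong convergence appears only after integration in time, as in \eqref{key}.
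\end{rem}

\subsection{Optimal control for the penalized problem}

\begin{thm}\label{pen}
Under $(c)$, the problem $(P_\epsilon)$ has a solution for every $\epsilon>0$.
\end{thm}

\begin{proof}
Since $J_\epsilon(u)\ge\frac{\epsilon r}2\|u\|_2^2$, a minimizing sequence is bounded and has a weak limit value $u\in V$. Lemma \ref{cont} gives $J_\epsilon(u)\le\inf_VJ_\epsilon$.
\end{proof}

\subsection{Sequential characterization for the constrained problem}

Let $\epsilon_n>0$ tend to $0$, and let $u_n^*$ be any solution of $(P_{\epsilon_n})$.

\begin{thm}\label{main}
Assume $(c)$, which holds under $(a)$ or $(b)$. Suppose that $y_d$ is exactly attainable, or that $V$ is bounded and $y_d$ is approximately attainable. Then $(P)$ has a solution. The sequence $(u_n^*)$ is bounded and each of its weak limit values solves $(P)$. Moreover, each weakly convergent subsequence converges strongly in $L^2(0,T;U)$.
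\end{thm}

\begin{proof}
In the second case, choose $v_k\in V$ with $y_{v_k}(T)\to y_d$. This sequence has a weak limit value, which belongs to $U_{ad}$ by Lemma \ref{cont}. Thus $U_{ad}\ne\emptyset$ in both cases.

For every $v\in U_{ad}$, the inequality $J_{\epsilon_n}(u_n^*)\le J_{\epsilon_n}(v)$ reads
\[
\|y_{u_n^*}(T)-y_d\|^2+\epsilon_nJ(u_n^*)\le\epsilon_nJ(v).
\]
Hence $y_{u_n^*}(T)\to y_d$ and $J(u_n^*)\le J(v)$. In particular $(u_n^*)$ is bounded, so it has weak limit values. Let $u^*\in V$ be one of them, and pass to a subsequence converging weakly to it. Lemma \ref{cont} gives $y_{u^*}(T)=y_d$ and
\[
J(u^*)\le\liminf J(u_n^*)\le\limsup J(u_n^*)\le J(v)\qquad\text{for all }v\in U_{ad}.
\]
So $u^*$ solves $(P)$.

The choice $v=u^*$ shows that $J(u_n^*)\to J(u^*)$. As the states converge in $L^2(0,T;X)$, we get $\|u_n^*\|_2\to\|u^*\|_2$, and the convergence is strong.
\end{proof}

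\subsection{Optimal feedback control}

In this subsection $U=\R$, $V=L^2(0,T)$ and $\cB(u,y)=uBy$, where $B$ is a bounded operator on $X$. Then $(a)$ holds, so $(P)$ has a solution whenever $U_{ad}\neq\emptyset$. We say that $A$ and $B$ commute if $BS(t)=S(t)B$ for all $t\ge0$, or equivalently if $BD(A)\subset D(A)$ and $AB=BA$ on $D(A)$. In that case, substitution in \eqref{mild} verifies the well-known formula, also used in \cite{YLO,ED},
\begin{equation}\label{exp}
y_u(t)=\exp\Big(B\int_0^tu(s)\,ds\Big)S(t)y_0 .
\end{equation}

\begin{thm}\label{feed}
In this setting, assume that $A$ and $B$ commute. Let $u^*$ be any solution of $(P)$, with state $y^*$, and put $q(s)=\langle y^*(s),By^*(s)\rangle$. The formula
\begin{equation}\label{law}
u^*(t)=\frac1T\int_0^Tv(s)\,ds+\frac2{Tr}\int_0^T\!\!\int_\alpha^Tq(s)\,ds\,d\alpha-\frac2r\int_t^Tq(s)\,ds\quad\text{for a.e. }t
\end{equation}
always holds with $v=u^*$. It holds for every $v\in U_{ad}$ if and only if
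\begin{equation}\label{np}
e^{\tau B}S(T)y_0\ne S(T)y_0\qquad\text{for all }\tau\in\R\setminus\{0\}.
\end{equation}
\end{thm}

\begin{proof}
Put $F(t)=u^*(t)+\frac2r\int_t^Tq(s)\,ds$, and let
\[
h=F-\frac1T\int_0^TF(s)\,ds,\qquad H(t)=\int_0^th(s)\,ds .
\]
By \eqref{exp}, the state of $u^*+\lambda h$ is $e^{\lambda H(t)B}y^*(t)$. Since $H(T)=0$, this control is admissible for all $\lambda\in\R$. Optimality and Fubini's theorem give
\[
0=\frac{d}{d\lambda}J(u^*+\lambda h)\Big|_{\lambda=0}
=\int_0^T(2Hq+ru^*h)\,dt=r\int_0^TFh\,dt=r\int_0^Th^2\,dt .
\]
Thus $h=0$, which is \eqref{law} with $v=u^*$.

It follows that \eqref{law} holds for a given $v\in L^2(0,T)$ exactly when $\tau:=\int_0^T(v-u^*)\,dt$ is zero. By \eqref{exp}, $v$ is admissible exactly when $e^{\tau B}S(T)y_0=S(T)y_0$. Every real $\tau$ arises, from $v=u^*+\tau/T$, and the equivalence follows.
\end{proof}

\begin{rem}
In \cite[Theorem 6]{YLO}, formula \eqref{law} is stated for every $v\in U_{ad}$ under the weaker hypothesis $BS(T)y_0\ne0$. That statement is false in general. Take
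\[
X=\R^2,\qquad A=0,\qquad B=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad y_0=y_d=(1,0).
\]
Then $J(u)=T+\frac r2\|u\|_2^2$, so $u^*=0$, and $q=0$. The constant control $v=2\pi/T$ is admissible, and \eqref{law} would give $u^*=2\pi/T$.

The statement is correct when $B$ is self-adjoint. Indeed, if $x=S(T)y_0$ and $Bx\ne0$, then $\frac d{d\tau}\langle e^{\tau B}x,Bx\rangle=\|e^{\tau B/2}Bx\|^2>0$, which implies \eqref{np}.
\end{rem}

\section{Examples}

\subsection{Heat equation}

Consider $\partial_ty=\partial_x^2y+uy$ on $(0,1)$ with Dirichlet conditions, in $X=L^2(0,1)$. The semigroup is compact. For distributed controls take $U=H^1(0,1)\subset L^\infty(0,1)$, so that $\cB(u,y)=uy$ is bounded. Theorem \ref{main} then applies to every exactly attainable target.

For scalar controls, with $V=L^2(0,T)$ and $y_0\ne0$, we have $B=I$ and $S(T)y_0\neq0$, so \eqref{np} holds. By \eqref{exp}, the exactly attainable targets are $y_d=\mu S(T)y_0$ with $\mu>0$. For such a target, every optimal control satisfies
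\[
u^*(t)=\frac{\ln\mu}T+\frac2{Tr}\int_0^T\!\!\int_\alpha^T\|y^*(s)\|^2ds\,d\alpha-\frac2r\int_t^T\|y^*(s)\|^2ds .
\]

\subsection{Transport equation}

The following data are those of \cite[Section III.iii]{YLO}. The equation is $\partial_ty=-\partial_xy+u(t)y$ on $(0,\infty)$ with $y(t,0)=0$, and
\[
X=L^2(0,\infty),\quad V=L^2(0,T),\quad r=2,\quad T=9,\quad y_0(x)=xe^{-x},\quad y_d=S(T)y_0 .
\]
Here $S(t)$ is an isometry and $\|y_0\|^2=\frac14$. By \eqref{exp} and \eqref{law}, the function $w(t)=\int_0^tu^*(s)\,ds$ solves
\[
w''=\tfrac14e^{2w},\qquad w(0)=w(9)=0 .
\]
This problem has at most one solution, because the right-hand side increases with $w$. Let $\kappa$ be the root of $2\kappa=\cos(9\kappa/2)$ in $(0,\pi/9)$. Direct differentiation shows that the solution is given by $e^{w(t)}=2\kappa/\cos(\kappa(t-9/2))$. The optimal control is therefore unique, and
\[
u^*(t)=\kappa\tan\big(\kappa(t-9/2)\big),\qquad J(u^*)=2\sin(9\kappa/2)-9\kappa^2\approx1.246 .
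\]
The simulation in \cite{YLO} reports $1.2442$.

\subsection{A system without compactness}

Theorems 4 and 5 of \cite{YLO} do not repeat the assumption ``$(a)$ or $(b)$'', although their proofs use it. It cannot be dropped. Let $X=\R\times\ell^2\times\R$, $U=\ell^2\times\ell^2$, $A=0$, $T=\pi$, and
\[
\cB\big((u_1,u_2),(a,z,b)\big)=\big(0,\,au_1,\,\langle Du_2,z\rangle\big),\qquad D=\operatorname{diag}\Big(\frac k{k+1}\Big)_{k\ge1}.
\]
Let $V$ be the closed subspace of the controls $u(t)=(\xi\cos t,\xi)$ with $\xi\in\ell^2$, and take $y_0=(1,0,0)$ and $y_d=(1,0,2)$. Then
\[
y_u(t)=\big(1,\ \xi\sin t,\ (1-\cos t)\langle D\xi,\xi\rangle\big).
\]
So $u$ is admissible exactly when $\langle D\xi,\xi\rangle=1$, and in that case $J(u)=\frac{5\pi}2+\big(\frac\pi2+\frac{3\pi r}4\big)\|\xi\|^2$. Under this constraint the infimum of $\|\xi\|^2$ equals $1$ and is not attained. Thus $U_{ad}\ne\emptyset$, but $(P)$ has no solution.

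\section{Conclusion}

Under the compactness condition $(c)$, the existence and approximation theorem of \cite{YLO} follows from one estimate at fixed time, one differential inequality and the usual comparison of costs. For commutative systems with unrestricted scalar control, the feedback law is the first-order condition for variations of zero mean. Its constant term can be computed from an arbitrary admissible control exactly when \eqref{np} holds. Our arguments use the boundedness of $\cB$, and unbounded control operators are not covered.

\end{document}
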